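# Changing the Parameters of the Parameterized Proximal Point Algorithm during the Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Parameterized Proximal Point Algorithm (P-PPA) of Bai, Zhang and Li has five parameters. One of them moves the method between sequential and parallel updates at no cost. We ask which changes of the parameters are safe during a run, and show that the answer depends on a single explicit function $\kappa$ of them. Alternating two choices with different $\kappa$ can diverge, even when the intervals between switches grow geometrically. On a level set of $\kappa$, square-summable changes are safe, whereas variable metric theory requires summable ones. After a linear correction at each switch, no summability is needed. In particular, with fixed subproblems, any degree of coupling from sequential to parallel may be chosen anew at every iteration, and global convergence and the $O(1/N)$ ergodic rate are retained.

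**Keywords** Separable convex programming · Proximal point algorithm · Variable metric · Arbitrary switching

**Mathematics Subject Classification** 65K05 · 90C25 · 93C30

## 1 Introduction

We consider the two-block problem
$$
\min\{f(x)+g(y)\mid Ax+By=c,\ x\in\mathcal X,\ y\in\mathcal Y\},\tag{1}
$$
where $f,g$ are real-valued convex functions, $\mathcal X,\mathcal Y$ are closed convex sets, $c\in\mathbb R^l$, and $A,B$ have full column rank. The Lagrangian is assumed to have a saddle point.

Bai, Zhang and Li [2] solve (1) by the proximal point algorithm [14] in a metric $G$ with five parameters $(\sigma,\rho,s,\tau,\varepsilon)$. They prove convergence of this method, called P-PPA, for fixed parameters with
$$
s>0,\qquad \tau\ne0,\qquad \sigma s>1,\qquad (\sigma s-1)(\rho s-1)-\tau^2\varepsilon^2>0.\tag{2}
$$
The quadratic terms of the two subproblems have the weights
$$
\bar\sigma=\sigma+\frac{\tau^2-1}{s},\qquad \bar\rho=\rho+\frac{\tau^2-1}{s}.
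$$
Neither weight contains $\varepsilon$. This parameter decides how strongly the $y$-subproblem depends on the new $x$, and for $\varepsilon=\tau$ the subproblems can be solved in parallel. One could therefore alter $\varepsilon$ during a run, for instance when a second processor becomes free, and keep all cached factorizations. *Is this safe? More generally, which of the five parameters may keep changing?*

The standard results on varying metrics [5,13] assume a bound such as $G_{k+1}\preceq(1+r_k)G_k$ with $\sum r_k<\infty$. Conditions of this type are also used for ADMM with variable penalties or proximal terms [7,9,11]. They appear again in the relocated iterations of Atenas et al. [1], where the iterate is moved when the step size changes. Such conditions force the parameters to converge, so they exclude switching infinitely often between two choices. The hybrid Jacobi and Gauss–Seidel method of Xu [15] keeps its mixing fixed.

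Two methods of other types allow persistent changes. Malitsky and Pock [12] vary the steps of a primal-dual algorithm while keeping their ratio fixed, which is the nearest analogue of our invariant that we know. Projective splitting [6] varies both the proximal weights and a coupling parameter, but it ends every iteration with a projection onto a separating half-space. Neither analysis covers P-PPA.

Our answer is expressed through the *effective penalty* $\kappa>0$, defined by
$$
\kappa^2=\bar\sigma\bar\rho-\frac{(\sigma s-1)(\rho s-1)-\tau^2\varepsilon^2}{s^2}.\tag{3}
$$
The numerator is the slack in the last inequality of (2). We make three contributions.

First, only $\kappa$ needs summable increments. Square-summable increments suffice for the rest, so the parameters need not converge.

Second, on a level set of $\kappa$, a correction that solves no extra subproblem removes summability altogether. For fixed $\bar\sigma,\bar\rho$, the ratio $\varepsilon/\tau\in[0,1]$ can then be chosen arbitrarily at every iteration.

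Third, both ingredients are needed. No correction of size comparable to the last step makes it safe to alternate two values of $\kappa$. If $\kappa$ is constant but no correction is made, cycling through three values of $\varepsilon/\tau$ can diverge.

Section 2 rewrites one step of P-PPA. Section 3 proves the convergence results. Section 4 constructs the divergent examples and deduces a necessary and sufficient condition. Section 5 concludes.

## 2 Preliminaries

Put
$$
\beta=\frac{\tau^2}{s},\quad \alpha=\frac{\tau\varepsilon}{s},\quad \eta=\beta-\alpha,\quad P=\beta\bar\sigma-\beta^2+\alpha^2,\quad Q=\beta\bar\rho .
$$
Up to a scaling of the multiplier, P-PPA depends only on $p=(\bar\sigma,\bar\rho,\beta,\alpha)$. We call $p$ *admissible* if (2) holds, that is, if $0<\beta<\bar\sigma$ and $(\bar\sigma-\beta)(\bar\rho-\beta)>\alpha^2$. Formula (3) becomes
$$
\kappa^2=P+Q=\beta(\bar\sigma+\bar\rho-2\eta)+\eta^2.\tag{4}
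$$
Primes mark the quantities belonging to a second vector $p'$. All parameters lie in a compact set $\Omega$ of admissible vectors. In Sections 2 and 3, the constants $C,c_0>0$ and those in $O(\cdot)$ depend only on $\Omega$.

Let $F_1(a)=f(x)$ if $a=Ax$ with $x\in\mathcal X$, and $F_2(b)=g(y)$ if $b=By-c$ with $y\in\mathcal Y$. Set both to $+\infty$ elsewhere. They are closed, proper and convex. We write $w=(a,b,\lambda)$, where $\lambda$ is $\tau$ times the multiplier of [2]. The saddle points form the set
$$
W^*=\{w\mid a+b=0,\ \lambda\in\partial F_1(a)\cap\partial F_2(b)\}.
$$

Matrices of scalars act blockwise. In these variables, $\beta G$ is the positive definite matrix
$$
H=\begin{pmatrix}P&0&-\alpha\\0&Q&-\beta\\-\alpha&-\beta&1\end{pmatrix}.
$$
One step of P-PPA maps $w$ to the point $\tilde w=w+d$ determined by
$$
-Hd=\beta\,(u-\tilde\lambda,\ v-\tilde\lambda,\ \tilde a+\tilde b),\qquad u\in\partial F_1(\tilde a),\quad v\in\partial F_2(\tilde b).\tag{5}
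$$
With $\ell_1=\beta^{-1}(1,0,\alpha+\beta)^T$ and $\ell_2=\beta^{-1}(0,1,2\beta)^T$, the equations in (5) are equivalent to
$$
u=\ell_1^THw-\bar\sigma\tilde a,\qquad v=\ell_2^THw-2\eta\tilde a-\bar\rho\tilde b,\qquad \tilde\lambda=\lambda-\alpha a-\beta b-\eta\tilde a.\tag{6}
$$
Thus $\tilde a=A\tilde x$ and $\tilde b=B\tilde y-c$ come from the two subproblems of [2], and the step is defined for every $w\in\mathbb R^{3l}$. By (5),
$$
\|u-\tilde\lambda\|+\|v-\tilde\lambda\|+\|\tilde a+\tilde b\|\le C\|d\|.\tag{7}
$$

For $z=(z_a,z_\lambda)\in\mathbb R^{2l}$, define
$$
Ez=(z_a,-z_a,z_\lambda),\qquad M_1(z)=\langle\tilde a-z_a,u-z_\lambda\rangle,\qquad M_2(z)=\langle\tilde b+z_a,v-z_\lambda\rangle .
$$
Every point of $W^*$ has the form $Ez$, and for such $z$ monotonicity gives $M_1(z),M_2(z)\ge0$. The equations in (5) and (6) are unchanged if we subtract $Ez$ from $w,\tilde w$ and $z_\lambda$ from $u,v$. We refer to this as *translating $z$ to zero*.

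**Lemma 1.** *For every $z$,*
$$
\beta\big(M_1(z)+M_2(z)\big)=-\langle\tilde w-Ez,Hd\rangle,\tag{8}
$$
$$
\|w-Ez\|_H^2=\|\tilde w-Ez\|_H^2+\|d\|_H^2+2\beta\big(M_1(z)+M_2(z)\big).\tag{9}
$$
*Along consecutive steps with the same $p$, the norm $\|d\|_H$ does not increase.*

*Proof.* Translate $z$ to zero and take the inner product of (5) with $\tilde w$. This gives (8), and (9) follows by expanding $\|\tilde w-d\|_H^2$. The step is a resolvent in the metric $H$, so it is nonexpansive in that metric. ◇

A *schedule* is a sequence of phases, in which phase $j$ makes $T_j\ge1$ steps with $p_j\in\Omega$. Let $\tilde w$ and $d$ be the last point and the last increment of a phase. A *hand-over rule* uses the past and $p_{j+1}$ to select the starting point $w^+$ of the next phase, with $w^+=\tilde w$ if $p_{j+1}=p_j$. The rule is *local* if $\|w^+-\tilde w\|$ is at most a fixed multiple of $\|d\|$, the same for all problems.

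The *plain* rule is $w^+=\tilde w$. Algorithm 1 of [2] stores $\lambda-(\alpha+\beta)(a+b)$ in place of $\lambda$. Carrying that vector across a switch is another rule, and (7) shows that it satisfies $\|w^+-\tilde w\|\le C\|p_{j+1}-p_j\|\,\|d\|$.

For $w^*\in W^*$, let $V_j$ be the value of $\|w-w^*\|^2_{H_j}$ at the start of phase $j$. Let $D_j=\|d\|_{H_j}$ for its last increment. By Lemma 1, the last point of the phase satisfies
$$
\|\tilde w-w^*\|_{H_j}^2+T_jD_j^2\le V_j.\tag{10}
$$
The next lemma is the usual quasi-Fejér argument [5].

**Lemma 2.** *Let the rule be local. Suppose that $V_{j+1}\le(1+r_j)V_j-c_0D_j^2$ for every $w^*\in W^*$, where $r_j\ge0$ is summable. Then the iterates converge to a point of $W^*$.*

*Proof.* The sequence $V_j$ converges and $D_j\to0$. Hence the last points of the phases have a cluster point $w^\infty$. It belongs to $W^*$ by (7) and the closedness of the graphs of $\partial F_i$. Take $w^*=w^\infty$. Locality gives $V_{j+1}\to0$ along a subsequence, so $V_j\to0$. By (9), the points inside the phases converge as well. ◇

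Since $A$ and $B$ are injective, $\tilde x$ and $\tilde y$ then converge too.

## 3 Main results

We first study the method without a correction, and then develop the corrected method.

### 3.1 P-PPA with slowly changing parameters

**Lemma 3.** *Let $\tilde w=w+d$ result from a step with $p$. For $p'\in\Omega$ and $w^*\in W^*$,*
$$
\|\tilde w-w^*\|_{H'}^2-\|\tilde w-w^*\|_H^2\le C|\kappa'-\kappa|\,\|\tilde w-w^*\|^2+C\|p'-p\|\,\|\tilde w-w^*\|\,\|d\|.
$$

*Proof.* Translate $w^*$ to zero. By (4), the left side equals
$$
(\kappa'^2-\kappa^2)\|\tilde b\|^2+(P'-P)\langle\tilde a-\tilde b,\tilde a+\tilde b\rangle-2(\alpha'-\alpha)\langle\tilde a,\tilde\lambda\rangle-2(\beta'-\beta)\langle\tilde b,\tilde\lambda\rangle.\tag{11}
$$
The numbers $M_1=\langle\tilde a,u\rangle$ and $M_2=\langle\tilde b,v\rangle$ are both nonnegative. By (8), their sum is $O(\|\tilde w\|\|d\|)$, and therefore so is each of them. By (7), all three inner products in (11) are then $O(\|\tilde w\|\|d\|)$. ◇

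This proof uses the monotonicity of each block separately. The general variable metric theory uses only $M_1+M_2\ge0$.

**Theorem 1.** *Let the rule be local. Suppose that $\|p_{j+1}-p_j\|\le\delta_j$ and $\|w^+-\tilde w\|\le\delta_j\|d\|$ at the end of phase $j$, and put*
$$
S_J=\sum_{j=1}^{J}\Big(|\kappa_{j+1}-\kappa_j|+\frac{\delta_j^2}{T_j}\Big).
$$
*Then $V_{J+1}\le e^{CS_J}V_1$ for all $J$. If $S_\infty<\infty$, the iterates converge to a point of $W^*$.*

*Proof.* Lemma 3, (10) and the bound on the hand-over give
$$
V_{j+1}\le V_j-T_jD_j^2+C|\kappa_{j+1}-\kappa_j|V_j+C\delta_j\sqrt{V_j}\,D_j+C\delta_j^2D_j^2 .
$$
We have $D_j^2\le V_j/T_j$ and $C\delta_j\sqrt{V_j}D_j\le\frac12T_jD_j^2+C^2\delta_j^2V_j/(2T_j)$. With a larger $C$, it follows that
$$
V_{j+1}\le\Big(1+C|\kappa_{j+1}-\kappa_j|+C\frac{\delta_j^2}{T_j}\Big)V_j-\frac12T_jD_j^2 .
$$
This gives the bound, and Lemma 2 gives convergence. ◇

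**Remark 1.** Fix $\bar\sigma,\bar\rho>0$ and $0<\kappa<\sqrt{\bar\sigma\bar\rho}$. For each ratio $e=\varepsilon/\tau\in[0,1]$, equation (4) is solved by
$$
\beta=\frac{2\kappa^2}{\bar\sigma+\bar\rho+\sqrt{(\bar\sigma+\bar\rho)^2-4(1-e^2)\kappa^2}},\qquad \alpha=e\beta.\tag{12}
$$
This is the least positive root of $\beta(\bar\sigma+\bar\rho)-(1-e^2)\beta^2=\kappa^2$. The left side is at least $\bar\sigma\bar\rho$ at $\beta=\min\{\bar\sigma,\bar\rho\}$, so the root lies below that value. By (3), the vector is admissible.

For either rule of Section 2, Theorem 1 now applies with $T_j=1$ and $e_j=\sin^2(j^{1/3})$. This run moves back and forth between sequential and parallel updates forever.

### 3.2 P-PPA with a correction step

Suppose that $\kappa$ is constant on $\Omega$. On the range of $E$, which contains $W^*$, the metric is
$$
K=E^THE=\begin{pmatrix}\kappa^2&\eta\\ \eta&1\end{pmatrix}\succ0 .
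$$
So a switch changes only the coefficient of $\langle z_a,z_\lambda\rangle$. This is the quadratic part of both $M_1(z)$ and $-M_2(z)$. Choose $\gamma_1+\gamma_2=\eta'-\eta$ with $|\gamma_i|\le|\eta'-\eta|$, and set
$$
U(z)=\|\tilde w-Ez\|_H^2+2\gamma_1M_1(z)-2\gamma_2M_2(z).
$$
The quadratic part of $U$ is $\|z\|^2_{K'}$. We use its minimizer as the new starting point:
$$
\hat z=K'^{-1}\big(E^TH\tilde w+\gamma_1(u,\tilde a)+\gamma_2(v,-\tilde b)\big),\qquad w^+=E\hat z.\tag{13}
$$
Then
$$
U(z)=\|w^+-Ez\|_{H'}^2+U(\hat z)\quad\text{for all }z.\tag{14}
$$

---

**Algorithm 1** (Corrected P-PPA for Problem (1))

1. Choose $\Omega$ with constant $\kappa$, a vector $p^0\in\Omega$ and a point $w^0$.
2. For $k=0,1,\ldots$, carry out steps 3–7 with the coefficients of $p^k$.
3. $\tilde x^k=\arg\min_{x\in\mathcal X}\{f(x)+\frac{\bar\sigma}2\|Ax\|^2-\langle Ax,\ell_1^THw^k\rangle\}$.
4. $\tilde y^k=\arg\min_{y\in\mathcal Y}\{g(y)+\frac{\bar\rho}2\|By-c\|^2-\langle By,\ell_2^THw^k-2\eta A\tilde x^k\rangle\}$.
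5. Obtain $\tilde w^k,u^k,v^k$ from (6).
6. Choose $p^{k+1}\in\Omega$, possibly using all past information.
7. If $p^{k+1}=p^k$, set $w^{k+1}=\tilde w^k$. Otherwise set $w^{k+1}=w^+$ from (13).

---

**Remark 2.** Between switches, Algorithm 1 is exactly P-PPA. A switch costs only a few linear combinations of available vectors, with coefficients determined by $p^k$ and $p^{k+1}$.

**Theorem 2.** *The rule (13) is local. For $\gamma_1=\min\{\eta'-\eta,0\}$ and $\gamma_2=\max\{\eta'-\eta,0\}$, there is a $T_0$, depending only on $\Omega$, such that Algorithm 1 converges to a point of $W^*$ whenever all phases have length at least $T_0$.*

*Proof.* Let $z^0=(\tilde a,u)$. By (7), $U(z^0)=O(\|d\|^2)$ and $\nabla U(z^0)=O(\|d\|)$. Hence $\hat z-z^0=O(\|d\|)$ and $U(\hat z)\ge-C\|d\|_H^2$. Since also $\tilde w-Ez^0=O(\|d\|)$, the rule is local.

If $Ez\in W^*$, the signs of $\gamma_1,\gamma_2$ give $U(z)\le\|\tilde w-Ez\|_H^2$. By (10) and (14), $V_{j+1}\le V_j-(T_j-C)D_j^2$. Apply Lemma 2 with $T_0\ge C+1$. ◇

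To allow a switch at every iteration, we split $\eta'-\eta$ equally:
$$
\gamma_1=\gamma_2=\beta\omega,\qquad \omega=\frac{\eta'-\eta}{2\beta}.\tag{15}
$$
We call the ordered pair $(p,p')$ *compatible* if $\kappa=\kappa'$ and
$$
-1<\omega<\frac{\sqrt{\bar\sigma\bar\rho}-|\eta|}{\sqrt{\bar\sigma\bar\rho}+|\eta|}.\tag{16}
$$
The right side is positive, because $|\eta|<\kappa<\sqrt{\bar\sigma\bar\rho}$.

**Lemma 4.** *Any two admissible vectors with the same $\bar\sigma,\bar\rho,\kappa$ and with $0\le\varepsilon/\tau\le1$ are compatible.*

*Proof.* Put $\Sigma=\bar\sigma+\bar\rho$. Both vectors satisfy $0\le\eta\le\beta<\sqrt{\bar\sigma\bar\rho}\le\Sigma/2$. If $\eta'\le\eta$, then $-\frac12\le\omega\le0$ and (16) holds.

Let $\eta'>\eta$. Formula (4) for $p'$ gives $\kappa^2\ge\eta'(\Sigma-\eta')$. Formula (4) for $p$ then gives
$$
(2\beta-\eta-\eta')(\Sigma-2\eta)=2\kappa^2-(\eta+\eta')\Sigma+2\eta\eta'\ge(\eta'-\eta)(\Sigma-2\eta')>0 .
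$$
Thus $2\beta>\eta+\eta'$, and
$$
0<\omega<\frac{\eta'-\eta}{\eta'+\eta}\le\frac{\sqrt{\bar\sigma\bar\rho}-\eta}{\sqrt{\bar\sigma\bar\rho}+\eta}.\qquad◇
$$

**Lemma 5.** *Suppose that all pairs in $\Omega$ are compatible, and use (15). Then every iteration of Algorithm 1 satisfies, for all $z$,*
$$
\|w^+-Ez\|_{H'}^2+c_0\|d\|^2+2\beta(1-\omega)M_1(z)+2\beta(1+\omega)M_2(z)\le\|w-Ez\|_H^2.\tag{17}
$$

*Proof.* If $p'=p$, this follows from (9). Otherwise put
$$
\Psi(z)=\|w-Ez\|_H^2-2\beta(1-\omega)M_1(z)-2\beta(1+\omega)M_2(z).
$$
By (9), $\Psi=U+\|d\|_H^2$. By (14), it therefore suffices to prove $\Psi(\hat z)\ge c_0\|d\|^2$. Translate $\hat z$ to zero. Direct multiplication gives
$$
\beta\,\ell_1^TH\ell_1=\bar\sigma,\qquad \beta\,\ell_2^TH\ell_2=\bar\rho,\qquad \beta\,\ell_1^TH\ell_2=\eta .
$$
Inserting (6) in $M_1,M_2$ and completing the square in $w$, we obtain
$$
\begin{aligned}
\Psi(0)={}&\big\|w-\beta(1-\omega)\,\ell_1\otimes\tilde a-\beta(1+\omega)\,\ell_2\otimes\tilde b\big\|_H^2\\
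&+\beta(1+\omega)\Big[(1-\omega)\big(\bar\sigma\|\tilde a\|^2+\bar\rho\|\tilde b\|^2\big)+2(1+\omega)\eta\langle\tilde a,\tilde b\rangle\Big].
\end{aligned}
$$
Condition (16) says that $1+\omega>0$ and $(1-\omega)\sqrt{\bar\sigma\bar\rho}>(1+\omega)|\eta|$. So $\Psi(0)$ is a positive definite form in $(w,\tilde a,\tilde b)$, uniformly on the compact set $\Omega\times\Omega$. By (6), $d$ is a linear function of $(w,\tilde a,\tilde b)$ with bounded coefficients. Hence $\Psi(0)\ge c_0\|d\|^2$. ◇

Fix $N\ge1$. For $k<N-1$, let $\omega_k$ belong to the pair $(p^k,p^{k+1})$, and let $\omega_{N-1}$ belong to $(p^{N-1},p^0)$. With $\beta_k$ taken from $p^k$, define
$$
\Lambda_N=\sum_{k<N}\beta_k,\qquad \mathbf x_N=\frac1{\Lambda_N}\sum_{k<N}\beta_k(1-\omega_k)\tilde x^k,\qquad \mathbf y_N=\frac1{\Lambda_N}\sum_{k<N}\beta_k(1+\omega_k)\tilde y^k .
$$

**Theorem 3.** *Suppose that all pairs in $\Omega$ are compatible, as they are for the family (12). For every sequence $p^k\in\Omega$, Algorithm 1 with (15) converges to a point of $W^*$. Moreover, $\Lambda_N\ge c_0N$, and for every solution $(x^*,y^*)$ and every $\lambda\in\mathbb R^l$,*
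$$
f(\mathbf x_N)+g(\mathbf y_N)-f(x^*)-g(y^*)-\langle\lambda,A\mathbf x_N+B\mathbf y_N-c\rangle\le\frac{\|w^0-E(Ax^*,\lambda)\|_{H(p^0)}^2}{2\Lambda_N}.
$$

*Proof.* Regard each iteration as a phase. Since $|\omega|<1$, convergence follows from (17) and Lemma 2. The bound on $\Lambda_N$ follows from compactness.

For the rate, we may assume $p^N=p^0$, because this does not affect $\tilde w^0,\ldots,\tilde w^{N-1}$. Then $\sum_{k<N}\beta_k\omega_k$ telescopes to zero, so $\mathbf x_N$ and $\mathbf y_N$ are convex combinations. For $z=(Ax^*,\lambda)$, the subgradient inequalities give
$$
M_1(z)\ge f(\tilde x)-f(x^*)-\langle\lambda,\tilde a-Ax^*\rangle,\qquad M_2(z)\ge g(\tilde y)-g(y^*)-\langle\lambda,\tilde b+Ax^*\rangle .
$$
Insert these in (17), sum over $k<N$, and apply Jensen's inequality. ◇

**Remark 3.** Theorem 3 also covers any sufficiently small compact piece of a level set of $\kappa$. It covers the parallel variants $\varepsilon=\tau$ as well, even with varying $\bar\sigma,\bar\rho$, provided that $\beta(\bar\sigma+\bar\rho)$ is constant.

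## 4 Examples of divergence

All examples have $l=2$, with unit vectors $\mathbf e_1,\mathbf e_2$. Let $L(\xi,\nu)$ be a $C^1$ function on $\mathbb R^2$, convex in $\xi$ and concave in $\nu$, with $\nabla L(0)=0$. The model problem $\mathrm{MP}(L)$ has
$$
F_1(a)=\sup_\nu\{L(a_1,\nu)+\nu a_2\},\qquad F_2=\text{the indicator of }\mathbb R\mathbf e_1 .
$$
Biconjugation gives $L(\xi,\nu)=\inf_{a_2}\{F_1(\xi,a_2)-\nu a_2\}$. Minimizing $F_1-\langle u,\cdot\rangle$ first in $a_2$ and then in $a_1$, we see that the inclusions in (5) mean
$$
u_1=L_\xi(\tilde a_1,u_2),\qquad \tilde a_2=-L_\nu(\tilde a_1,u_2),\qquad v_1=\tilde b_2=0.\tag{18}
$$
In particular, $0\in W^*$. For $L=-\theta\xi\nu$, this is problem (1) with
$$
f=g=0,\quad \mathcal X=\mathcal Y=\mathbb R,\quad A=(1,\theta)^T,\quad B=(1,0)^T,\quad c=0.\tag{19}
$$
Two lines at a small angle are a familiar source of slow rotation in splitting methods [3].

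Let $\iota(\xi,\nu)=(\xi\mathbf e_1,-\xi\mathbf e_1,\nu\mathbf e_2)$, and let $Z$ be the range of $\iota$. We have $\|\iota(\xi,\nu)\|_H^2=\kappa^2\xi^2+\nu^2$. So the $H$-orthogonal projection onto $Z$ has the coordinates $\zeta_p=(\xi_p,\nu_p)$, where
$$
\xi_p(w)=\kappa^{-2}\langle\iota(1,0),Hw\rangle,\qquad \nu_p(w)=\langle\iota(0,1),Hw\rangle .
$$
Define the vector field $X=\beta(-\kappa^{-2}L_\xi,\,L_\nu)$. From (5), (7) and (18),
$$
\zeta_p(d)=X(\tilde a_1,u_2),\qquad \tilde w=\iota(\tilde a_1,u_2)+O\big(\|d\|+\|\nabla L(\tilde a_1,u_2)\|\big).\tag{20}
$$
The field $-X$ is continuous, vanishes at $0$, and is monotone for the inner product with weights $(\kappa^2,1)$. Hence $\dot\zeta=X(\zeta)$ has a unique forward flow $\Phi_p^t$, which is nonexpansive for that inner product.

### 4.1 Effect of changing $\kappa$

**Lemma 6.** *Fix $p$, $L$ and $t>0$. Make $n=\lceil t/\theta\rceil$ steps with $p$ on $\mathrm{MP}(\theta L)$. As $\theta\downarrow0$, the last increment tends to zero and $w^n\to\iota(\Phi^t_p(\zeta_p(w^0)))$, uniformly for $w^0$ in bounded sets.*

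*Proof.* By Lemma 1, the iterates are bounded and $\|d^k\|_H\le\|w^0\|_H/\sqrt{k+1}$. Put $r_k=\theta+(k+1)^{-1/2}$. Then (20), applied to $\theta L$, gives $\operatorname{dist}(w^{k+1},Z)=O(r_k)$ and
$$
\zeta_p(w^{k+1})=\zeta_p(w^k)+\theta X\big(\zeta_p(w^k)+O(r_k)\big).
$$
The polygons through the points $(k\theta,\zeta_p(w^k))$ are therefore uniformly Lipschitz.

Take any sequence $\theta\to0$ with convergent starting points. The errors $r_k$ tend to zero uniformly on $k\theta\ge t_0$, for each $t_0>0$. Hence every uniform limit of the polygons solves $\dot\zeta=X(\zeta)$. The Arzelà–Ascoli theorem and the uniqueness of the flow complete the proof. ◇

The next proof uses a classical device from switched systems [10]: quarter turns along two different families of ellipses can produce growth.

**Theorem 4.** *Let $p,p'$ be admissible with $\kappa\ne\kappa'$, and fix any local hand-over rule.*

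*(a) For every $T$, there is a problem (19) on which a periodic alternation of $p$ and $p'$, with phases longer than $T$, diverges exponentially.*

*(b) There is a problem (1) with $l=2$ on which an alternation of $p$ and $p'$ has unbounded iterates, although the phase lengths grow at least geometrically.*

*Proof.* We may assume $q=\kappa'/\kappa>1$. For $L_0=-\xi\nu$, the flow is $\kappa^2\dot\xi=\beta\nu$, $\dot\nu=-\beta\xi$. At time $t=\pi\kappa/(2\beta)$ it maps $(\xi,\nu)$ to $(\nu/\kappa,-\kappa\xi)$. With $t'=\pi\kappa'/(2\beta')$,
$$
\Phi_{p'}^{t'}\Phi_p^t(\xi,\nu)=(-\xi/q,\,-q\nu).
$$

A *round* consists of $\lceil t/\theta\rceil$ steps with $p$ and $\lceil t'/\theta\rceil$ steps with $p'$, each phase followed by its hand-over. Use the norm $|w|=\max\{|\xi_p(w)|,|\nu_p(w)|,\operatorname{dist}(w,Z)\}$, and put $r=(q-1)/(2q)$. By Lemma 6 and locality, for all small $\theta$ a round on $\mathrm{MP}(\theta L_0)$ takes any $w$ with $|w|\le1$ to a point $\hat w$ with
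$$
\big|\hat w-\iota(-\xi_p(w)/q,\,-q\nu_p(w))\big|\le r.\tag{21}
$$
Since $1/q+r<1<q-r$, it follows that
$$
|w|=|\nu_p(w)|=1\quad\Longrightarrow\quad|\hat w|=|\nu_p(\hat w)|\ge q-r.\tag{22}
$$
The steps and the locality bound are invariant under scaling. Starting from $\iota(0,1)$ and iterating (22) proves (a).

For (b), take $h>0$, $0<\chi<1$ and
$$
L(\xi,\nu)=(\xi^2+\nu^2)^{-\chi/2}\,(h\xi^2-\xi\nu-h\nu^2),\qquad L(0)=0.
$$
This function is $C^1$ and positively homogeneous of degree $2-\chi$. As $\chi\to0$, we have $L_{\xi\xi}\to2h$ and $L_{\nu\nu}\to-2h$ uniformly on the unit circle. So $L$ is convex-concave when $\chi$ is small enough for the given $h$. It decreases superlinearly in $\nu$, so $F_1$ is finite. Thus $\mathrm{MP}(L)$ is a problem (1) with $f=F_1$ and $A=I$.

As $h,\chi\to0$, $\nabla L\to\nabla L_0$ uniformly on bounded sets. By Gronwall's inequality the flows converge too. We can therefore fix $h,\chi$ and $\theta_0>0$ so that (21) and (22) hold on $\mathrm{MP}(\theta L)$ for all $\theta\le\theta_0$.

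By (18), dividing a trajectory of $\mathrm{MP}(L)$ by $R$ gives a trajectory of $\mathrm{MP}(R^{-\chi}L)$. Start from $\iota(0,R_0)$ with $R_0^{-\chi}\le\theta_0$. If round $i$ starts at norm $R_i$, use the phase lengths belonging to $\theta=R_i^{-\chi}$. By (22), $R_i\ge(q-r)^iR_0$. Both phases of round $i$ have length at least $\min\{t,t'\}R_i^\chi$. ◇

**Remark 4.** By (3), changing $|\varepsilon|$ alone always changes $\kappa$. So this change can cause divergence, however small it is and however large $\sigma$ and $\rho$ are. Formula (12) gives the adjustment of $s=\tau^2/\beta$ that must accompany it when $\bar\sigma,\bar\rho$ are kept fixed.

We can now answer the question of Section 1.

**Theorem 5.** *For a compact set $\Omega$ of admissible vectors, the following are equivalent.*

*(i) The effective penalty $\kappa$ is constant on $\Omega$.*

*(ii) With the plain rule, P-PPA converges for every problem, every starting point and every schedule with $\sum_j1/T_j<\infty$.*

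*(iii) For some local rule and some $T_0$, P-PPA converges for every problem, every starting point and every schedule with all $T_j\ge T_0$.*

*If the vectors in $\Omega$ share $\bar\sigma,\bar\rho$ and satisfy $0\le\varepsilon/\tau\le1$, these statements are also equivalent to (iii) with $T_0=1$.*

*Proof.* Theorems 1 and 2 show that (i) implies (ii) and (iii). Parts (b) and (a) of Theorem 4 give the converses. The last statement follows from Lemma 4 and Theorem 3. ◇

### 4.2 Effect of omitting the correction

If $\kappa$ is constant and all phases have length $T$, Theorem 1 bounds the growth over $J$ phases by $e^{CJ/T}$. We show that this order is attained. The gain per cycle is proportional to an area in parameter space, as for the geometric phases of mechanics [8].

**Theorem 6.** *Let $p_1,p_2,p_3$ be admissible with the same $\kappa$, and suppose that the points $(P_i,\eta_i)$ are not collinear. This holds whenever the vectors are distinct and share $\bar\sigma,\bar\rho$. Then there is a $c_0>0$ with the following property. For every large $T$, there are a problem (19), a point $w^0\neq0$ and a schedule in $\{p_1,p_2,p_3\}$ with all $T_j=T$, for which the plain rule gives*
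$$
\|w^{JT}\|\ge c_0e^{c_0J/T}\|w^0\|\quad\text{for all }J.
$$

*Proof.* Suppose first that $\bar\sigma,\bar\rho$ are shared. Then $P=\kappa^2-\beta\bar\rho$, and (4) gives $\beta=(\kappa^2-\eta^2)/(\bar\sigma+\bar\rho-2\eta)$. Since $2\kappa<\bar\sigma+\bar\rho$, this is a nondegenerate hyperbola, so it has no three collinear points.

Let $\mathcal A>0$ be the area of the triangle. Take $\theta=h/T$ in (19), where first $h$ is chosen small and then $T$ large. The constants in $O(\cdot)$ depend only on $p_1,p_2,p_3$. Start at $w^0=\iota(0,1)$ with a phase of $p_1$. Continue in *cycles*, each of which is either $(p_2,p_3,p_1)$ or $(p_3,p_2,p_1)$.

*Step 1: the iterates stay near $Z$.* For each $p_i$, one step is a linear map $\mathcal T_\theta$. Its subproblems are projections onto lines, so (6) gives $\mathcal T_\theta-\mathcal T_0=O(\theta)$. The fixed space of $\mathcal T_0$ is $Z$. By (9) and compactness, $\mathcal T_0$ contracts the $H$-distance to $Z$ by a factor $q_0<1$. Once $q_0^{T-1}\le\theta$, summing a geometric series gives
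$$
\operatorname{dist}(\mathcal T_\theta^nw,Z)\le C\theta\|w\|\qquad(n\ge T-1).\tag{23}
$$

Suppose that a phase starts at $w$ with $\operatorname{dist}(w,Z)\le2C\theta\|w\|$. Its first increment is $O(\theta)\|w\|$, and by Lemma 1 so are the others. Its total displacement is thus $O(h)\|w\|$. For small $h$, its last point has norm at least $\|w\|/2$. By (23), the next phase satisfies the same assumption. So these estimates hold in every phase.

*Step 2: the gain in one cycle.* Normalize the point $w$ at the start of a cycle by $\|w\|_{H_1}=1$, and put $(\xi,\nu)=\zeta_{p_1}(w)$. All iterates in this cycle and the preceding phase equal $\iota(\xi,\nu)+O(h)$.

The last increment $d$ of a phase is $\mathcal T_\theta^{T-1}$ applied to its first increment. By (23), it lies within $O(\theta^2)$ of $Z$. Hence (20) gives
$$
d=\theta\beta\,\iota(\nu/\kappa^2,-\xi)+O(h\theta).
$$
Insert this in (5), and use $\langle\tilde a,u\rangle=\langle\tilde b,v\rangle=0$. With $\mu=\theta\xi\nu/\kappa^2$, we obtain, up to errors $O(h\theta)$,
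$$
\langle\tilde a,\tilde\lambda\rangle=P\mu,\qquad\langle\tilde b,\tilde\lambda\rangle=Q\mu,\qquad\langle\tilde a-\tilde b,\tilde a+\tilde b\rangle=-2\eta\mu .
$$
By (11), a switch from $p$ to $p'$ changes the squared norm by
$$
-2\mu\big[P'\eta-P\eta'+\kappa^2(\beta'-\beta)\big]+O(h\theta).
$$

Over the three switches of a cycle, the brackets sum to $\pm2\mathcal A$, with the sign determined by the orientation. Choose the orientation for which the contribution is nonnegative. By (9), the $3T$ steps lose only $O(T\theta^2)=O(h\theta)$. Let $\varphi$ be the argument of $\kappa\xi+\mathrm i\nu$, whose modulus is $1+O(\theta^2)$. The cycle then increases $\log\|w\|_{H_1}^2$ by
$$
4\mathcal A|\mu|+O(h\theta)=\theta\big(2\mathcal A\kappa^{-3}|\sin2\varphi|+O(h)\big).\tag{24}
$$

*Step 3: summation.* By (20), each step changes $\kappa\xi_p+\mathrm i\nu_p$ by $-\mathrm i(\theta\beta/\kappa)(\kappa\xi+\mathrm i\nu)+O(h\theta)$. Each switch changes it by $O(\theta)$, since the maps $\zeta_{p_i}$ agree on $Z$. So one cycle decreases $\varphi$ by
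$$
h(\beta_1+\beta_2+\beta_3)/\kappa+O(h^2+h/T).
$$
For small $h$ and large $T$, this is within a factor two of its first term.

We have $|\sin2\varphi|\ge\frac12$ on two thirds of each quarter turn. Hence this inequality holds at the start of at least $n/7-O(1/h)$ of the first $n$ cycles. By (24), these $n$ cycles increase $\log\|w\|^2_{H_1}$ by at least
$$
\frac{hn}{T}\Big(\frac{\mathcal A}{7\kappa^3}-O(h)\Big)-O(1/T).
$$
Fixing $h$ small proves the bound at the ends of cycles. Step 1 extends it to the ends of all phases. ◇

## 5 Conclusion and discussion

Of the five parameters of P-PPA, only the combination (3) has to settle down. The others may drift with square-summable increments. With the correction (13), they may be switched forever at a frequency independent of the problem. For fixed subproblems and $0\le\varepsilon/\tau\le1$, they may be switched at every iteration.

Three matters remain open. We have not found the least $T_0$ for a general set $\Omega$. Theorem 6 needs three parameter vectors, and we do not know when two vectors with equal $\kappa$ can be alternated at a fixed frequency under the plain rule. Finally, we have not treated the relaxation step of [2].

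## References

1. Atenas, F., Bauschke, H.H., Dao, M.N., Tam, M.K.: Relocated fixed-point iterations with applications to variable stepsize resolvent splitting. arXiv preprint (2025)
2. Bai, J., Zhang, H., Li, J.: A parameterized proximal point algorithm for separable convex optimization. Optim. Lett. 12, 1589–1608 (2018); arXiv:1812.03759
3. Bauschke, H.H., Bello Cruz, J.Y., Nghia, T.T.A., Phan, H.M., Wang, X.: The rate of linear convergence of the Douglas–Rachford algorithm for subspaces is the cosine of the Friedrichs angle. J. Approx. Theory 185, 63–79 (2014)
4. Cai, X., Gu, G., He, B., Yuan, X.: A proximal point algorithm revisit on the alternating direction method of multipliers. Sci. China Math. 56, 2179–2186 (2013). (The boundary case $\alpha=0$, $\bar\sigma=\bar\rho=\beta$ of (5), in which $\kappa$ is the ADMM penalty.)
5. Combettes, P.L., Vũ, B.C.: Variable metric quasi-Fejér monotonicity. Nonlinear Anal. 78, 17–31 (2013)
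6. Eckstein, J., Svaiter, B.F.: A family of projective splitting methods for the sum of two maximal monotone operators. Math. Program. 111, 173–199 (2008)
7. Gu, Y., Yamashita, N.: Alternating direction method of multipliers with variable metric indefinite proximal terms for convex optimization. arXiv:1906.12112 (2019)
8. Hannay, J.H.: Angle variable holonomy in adiabatic excursion of an integrable Hamiltonian. J. Phys. A 18, 221–230 (1985)
9. He, B., Liao, L.-Z., Han, D., Yang, H.: A new inexact alternating directions method for monotone variational inequalities. Math. Program. 92, 103–118 (2002)
10. Liberzon, D.: Switching in Systems and Control. Birkhäuser, Boston (2003)
11. Lorenz, D.A., Tran-Dinh, Q.: Non-stationary Douglas–Rachford and alternating direction method of multipliers: adaptive step-sizes and convergence. Comput. Optim. Appl. 74, 67–92 (2019)
12. Malitsky, Y., Pock, T.: A first-order primal-dual algorithm with linesearch. SIAM J. Optim. 28, 411–432 (2018)
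13. Parente, L.A., Lotito, P.A., Solodov, M.V.: A class of inexact variable metric proximal point algorithms. SIAM J. Optim. 19, 240–260 (2008)
14. Rockafellar, R.T.: Monotone operators and the proximal point algorithm. SIAM J. Control Optim. 14, 877–898 (1976)
15. Xu, Y.: Hybrid Jacobian and Gauss–Seidel proximal block coordinate update methods for linearly constrained convex programming. SIAM J. Optim. 28, 646–670 (2018)
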